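# On the Approximation of the Capacity Region of the Discrete MAC with Many Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capacity region of the discrete memoryless multiple-access channel (DMAC) is defined by a non-convex optimization problem. With $K$ users, both time division and the standard convex relaxation can miss the sum capacity by a factor close to $K$. This paper gives guarantees that do not depend on $K$.**

**We first study what is lost when each user has $q$ input letters but uses only $m$ of them in each time-sharing slot. For $3\le m\le q$, at least a fraction $(\ln m-1)/(\ln q-1)$ of the capacity region remains achievable. When $m$ exceeds an absolute constant, the worst-case fraction is exactly $\ln m/\ln q$. Next, for every fixed $\alpha\in(0,1)$, we compute inner and outer bounds within a factor $\alpha$ of each other in time $L^{O(q^\alpha)}$, where $L$ is the length of the transition table. For fixed $q$, this is a polynomial-time approximation scheme for any number of users. Under the randomized exponential time hypothesis, no algorithm that handles all $q$ can replace $q^\alpha$ by $q^\beta$ with $\beta<\alpha$. Under the same hypothesis, there is no fully polynomial scheme, even for binary inputs.**

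***Index Terms*—Multiple-access channel (MAC), approximation algorithms, input selection, computational complexity.**

## I. Introduction

A single-user discrete memoryless channel has a capacity formula and an efficient way to evaluate it, the Arimoto-Blahut algorithm [1], [2]. The DMAC also has a formula [3], [4]. Its inputs must be independent, however, and this constraint destroys convexity.

Early work concentrated on the sum capacity. Watanabe and Kamoi [5], [6] reduced the problem to elementary sub-channels, whose input alphabets are no larger than the output alphabet. Rezaeian and Grant [7] proposed an iterative algorithm. Bühler and Wunder [8] later showed that the optimality conditions behind this approach are not sufficient. Calvo, Palomar, Fonollosa, and Vidal [9], whose paper is our starting point, addressed the whole region. They wrote the $K$-user problem as a convex program with one additional rank-one constraint. Dropping that constraint gives an outer bound, and marginalizing the relaxed solution gives an inner bound. They proved the inner bound exact for two-user binary-input deterministic channels and observed high accuracy in other examples.

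The worst case turned out to be less favorable. For two users with growing alphabets, approximating the sum capacity to inverse-cubic precision is NP-hard [10]. Seshadri *et al.* [11] showed that the relaxation can be arbitrarily loose. They also gave algorithms for the two-user sum capacity at a prescribed additive precision. Yao and Jafar [12] identified the relaxed region as the capacity region with non-signaling assistance, and showed that its sum rate can be almost $K$ times the sum capacity. Time division already guarantees the factor $1/K$. We know of no earlier polynomial-time algorithm with a guarantee independent of $K$, even for binary inputs.

In this work, each user has $q$ letters and the channel is given as a table of length $L\ge q^K$. We prove the following results.

- **Input selection (Theorem 1).** To retain a fraction $\alpha$ of the capacity region, $\lceil eq^\alpha\rceil$ letters per user and slot always suffice, and $q^\alpha$ can be necessary. For $m$ above an absolute constant, the noiseless channel is exactly the worst case for selecting $m$ letters. This is a quantitative form of the reduction to elementary sub-channels, with no dependence on the output alphabet.
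- **Approximation (Theorem 2).** For fixed $\alpha$, the whole region can be approximated within the factor $\alpha$ in time $L^{O(q^\alpha)}$, uniformly in $K$.
- **Optimality (Theorems 3 and 4).** Assume the randomized exponential time hypothesis. Then the power $\alpha$ in this running time cannot be lowered by an algorithm that handles all $q$, even for deterministic channels. Moreover, precision inverse polynomial in $L$ cannot be reached in polynomial time, even for $q=2$.

The closest predecessor of Theorem 1 is an entropy inequality of Bristiel and Caputo [13, Thm. 1.1]; see also Gu and Polyanskiy [14] for $m=q-1$. It implies that a random set of $m$ letters retains, on average, a fraction $\ln m/\ln q$ of the mutual information of a *uniform* input. Optimal inputs can be far from uniform, and our main information-theoretic task is to treat all input distributions. Input selection for single-user channels, with channel-dependent guarantees, is studied in [15].

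The method is to replace each input distribution by a random, simpler distribution with the same mean. The other users then see no change on average, so the relative losses of different users do not accumulate.

Section II formulates the problem and makes this observation precise. Section III develops the selection and rounding methods. Section IV gives the running time and the lower bounds, and Section V concludes.

## II. The Capacity Region and Mean-Preserving Splittings

### A. The Problem for K Users

Logarithms are natural and $[n]=\{1,\dots,n\}$. A DMAC is a transition law $W(y|x_1,\dots,x_K)$ with $x_k\in[q]$, $q\ge2$, and a finite output alphabet. Smaller input alphabets can be enlarged by repeating letters. In computational statements, $W$ is a table of rational numbers with total bit length $L$.

For a product input $p=(p_1,\dots,p_K)$, let $f_S(p)=I(X_S;Y|X_{S^c})$ and

$$\mathcal R(p)=\Big\{R\in\mathbb R_+^K:\ \sum_{k\in S}R_k\le f_S(p)\ \ \forall S\subseteq[K]\Big\}.$$

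For a compact family $\mathcal F$ of product inputs, let $\mathcal C(\mathcal F)$ be the convex hull of $\bigcup_{p\in\mathcal F}\mathcal R(p)$. The family of all product inputs gives the capacity region $\mathcal C$, whose largest sum rate we denote by $C^{\rm sum}$. Let $\mathcal F_m$ consist of the product inputs in which every $p_k$ is supported on at most $m$ letters, and put $\mathcal C_m=\mathcal C(\mathcal F_m)$.

For $\theta\in\mathbb R_+^K$, define $F_\theta(p)=\max_{R\in\mathcal R(p)}\theta\cdot R$. The set $\mathcal R(p)$ is a polymatroid [16]. Hence, with the users labeled so that $\theta_1\ge\dots\ge\theta_K$,

$$F_\theta(p)=\sum_{k=1}^K\theta_k\,I(X_k;Y|X_{>k}).\tag{1}$$

All the regions above are compact, convex, and closed under decreasing a rate. Therefore, for $\rho\ge0$,

$$\rho\,\mathcal C(\mathcal F)\subseteq\mathcal C(\mathcal F')\iff \rho\max_{\mathcal F}F_\theta\le\max_{\mathcal F'}F_\theta\quad\forall\theta\in\mathbb R^K_+.\tag{2}$$

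### B. Reduction to Single-User Channels

Write $I(r,V)$ for the mutual information of a single-user channel $V$ with input distribution $r$. A *splitting* of $r$ is a random distribution $P$ that takes finitely many values and satisfies $\mathbb EP=r$.

*Lemma 1:* Fix a DMAC, a product input $p$, and weights $\theta$. There are single-user channels $V_1,\dots,V_K$ such that $F_\theta(p)=\sum_k\theta_kI(p_k,V_k)$ and

$$\mathbb E\,F_\theta(P_1,\dots,P_K)\ \ge\ \sum_k\theta_k\,\mathbb E\,I(P_k,V_k)\tag{3}$$

whenever $P_1,\dots,P_K$ are independent splittings of $p_1,\dots,p_K$.

*Proof:* Order the users as in (1), and let $V_k$ be the channel from $X_k$ to $(Y,X_{>k})$ under $p$. The first identity follows from the independence of the inputs.

Now draw $X_k$ from $P_k$, so that the pairs $(P_k,X_k)$ are independent. The inputs other than $X_k$ are independent of $(P_k,X_k)$ and keep their original distribution. Consequently,

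$$I(X_k;Y|X_{>k},P_1,\dots,P_K)=I\big(X_k;Y,X_{>k},(P_l)_{l\ne k}\,\big|\,P_k\big)\ge I(X_k;Y,X_{>k}|P_k).$$

The last term is $\mathbb E\,I(P_k,V_k)$. Multiply by $\theta_k$ and sum. ∎

This is a form of the chain-rule argument by which strong data processing inequalities tensorize; compare [17]. It leaves us with the task of finding good splittings for a single user.

## III. Approximation Methods

### A. Selection of Sub-Alphabets

Define

$$\psi(x,y)=x\ln\frac xy-x+y\ \ge0,\qquad \ell(p)=\frac{\ln(1/p)}{1-p}-1>0\quad(0<p<1).$$

*Lemma 2:* Let $0<p<x_1\le1$, $a>0$, $b\ge0$, and $g(x)=a\psi(x,p)-b\psi(1-x,1-p)$. If $g(x_1)\ge0$, then $g\ge0$ on $[0,x_1]$. In particular,

$$\ell(p)\,\psi(1-x,1-p)\le\psi(x,p),\qquad 0\le x\le1.\tag{4}$$

*Proof:* We have $g(p)=g'(p)=0$, and $g''(x)=a/x-b/(1-x)$ is strictly decreasing. If $g''(p)\le0$, then $g(x_1)<0$, contrary to assumption. So $g$ is convex on $[0,x_0]$ and concave on $[x_0,1]$ for some $x_0\in(p,1]$. Convexity gives $g\ge0$ on $[0,x_0]$. If $x_0<x_1$, concavity gives $g\ge0$ on $[x_0,x_1]$. For (4), take $a=1$ and $b=\ell(p)$, which makes $g(1)=0$. ∎

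The two terms in (4) describe the effect of deleting a letter. Let $p$ be a distribution with full support on $n\ge2$ letters, and let $V$ be a channel with rows $V_1,\dots,V_n$. Let $Q=pV$ be the output distribution, $\nu$ the random posterior of $X$ given $Y$, and $r^{(j)}$ the distribution $p$ conditioned on $X\ne j$. By Bayes' rule and $\mathbb E\nu=p$,

$$\begin{aligned}d_j&:=p_jD(V_j\|Q)=\mathbb E\,\psi(\nu_j,p_j),\\ e_j&:=(1-p_j)D(r^{(j)}V\|Q)=\mathbb E\,\psi(1-\nu_j,1-p_j).\end{aligned}\tag{5}$$

Call $s\in(0,1)$ *admissible for $n$* if, for every $p$ with full support on $[n]$, there is a probability vector $w$ such that

$$\sum_jw_j\,\psi(1-\nu_j,1-p_j)\le s\sum_j(1-w_j)\,\psi(\nu_j,p_j)\tag{6}$$

for all probability vectors $\nu$. It suffices to satisfy (6) with some $w\ge0$ of total mass at least one, because scaling $w$ down preserves the inequality.

*Lemma 3:* Let $s$ be admissible for $n$. For every channel $V$ with $n$ inputs, every input distribution $p$ has a splitting $P$ whose values are each supported on at most $n-1$ letters, and such that $\mathbb E\,I(P,V)\ge(1-s)I(p,V)$.

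*Proof:* See Appendix A. ∎

*Lemma 4:* (a) For every $n\ge3$, the number $1/(n\ln n-n+1)$ is admissible for $n$. (b) For all sufficiently large $n$, the number $1-\ln(n-1)/\ln n$ is admissible for $n$.

*Proof:* See Appendix B. ∎

Let $\rho(m,q)$ be the largest number such that $\rho(m,q)\,\mathcal C\subseteq\mathcal C_m$ for every DMAC with $q$-ary inputs, any number of users, and any finite output alphabet.

*Theorem 1:* For $3\le m\le q$,

$$\frac{\ln m-1}{\ln q-1}\le\rho(m,q)\le\frac{\ln m}{\ln q}.\tag{7}$$

Moreover, there is an absolute constant $m_0$ such that

$$\rho(m,q)=\frac{\ln m}{\ln q}\qquad\text{for all }q\ge m\ge m_0.\tag{8}$$

*Proof:* For $Y=(X_1,\dots,X_K)$, the largest sum rates in $\mathcal C_m$ and $\mathcal C$ are $K\ln m$ and $K\ln q$. This proves the upper bound.

For the lower bounds, fix $\theta$ and a maximizer $p$ of $F_\theta$, and take the channels $V_k$ of Lemma 1. Let $s_n$ be admissible for $n$. Starting from $p_k$, apply Lemma 3 for $n=q,q-1,\dots,m+1$. At step $n$, split every current value whose support has exactly $n$ letters, and leave the others unchanged. The result is a splitting $P_k$ with supports of size at most $m$ and

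$$\mathbb E\,I(P_k,V_k)\ge I(p_k,V_k)\prod_{n=m+1}^q(1-s_n).$$

By (3) and (2), $\rho(m,q)$ is at least this product. With Lemma 4(b), the product equals $\ln m/\ln q$. With Lemma 4(a),

$$s_n\le\frac{1/n}{\ln n-1}\le\frac{\ln n-\ln(n-1)}{\ln n-1},\qquad\text{so}\qquad 1-s_n\ge\frac{\ln(n-1)-1}{\ln n-1}.$$

These factors telescope to the lower bound in (7). ∎

*Remark 1:* For one weighted sum rate, the guarantee is attained by a single choice of $m$ letters per user. Time sharing among different choices is needed only to cover the whole region.

### B. Rounding of the Probabilities

It remains to discretize the probabilities of the selected letters. A mesh of order $1/K$ for every user would give $K^{\Omega(K)}$ candidates, which need not be polynomial in $L$. We instead use a geometric grid and randomly switch off rare letters, so that the expected grid index is bounded.

Let $1/\delta\ge2$ be an integer. Put $a_0=0$ and $a_j=\frac12(1-\delta)^{j-1}$ for $j\ge1$. For a binary-input channel $V$, write $J(b)=I(\mathrm{Bern}(b),V)$.

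*Lemma 5:* For every $b\in[0,1/2]$, there is a random index $j\ge0$, taking at most two values, such that for every binary-input channel

$$\mathbb E\,a_j=b,\qquad\mathbb E\,j\le\delta^{-2},\qquad\mathbb E\,J(a_j)\ge(1-3\delta)J(b).$$

*Proof:* We first show that $J(b)/(b\ln(1/b))$ is nondecreasing on $(0,1)$. Let $Q$ be the output distribution and $D_i=D(V_i\|Q)$ for $i=0,1$. Then $J=bD_1+(1-b)D_0$ and $J'=D_1-D_0$, so $D_0=J-bJ'$. By (4) and (5), $bD_1\ge\ell(b)(1-b)D_0$. Thus

$$J\ge\ln(1/b)\,D_0=\ln(1/b)\,(J-bJ').$$

This says exactly that the derivative of $J(b)/(b\ln(1/b))$ is nonnegative.

For $b=0$, take $j=0$. Otherwise, let $a_i$ be the smallest grid point that is at least $\min\{1/2,b^{1-\delta}\}$. Then $b\le a_i\le b^{1-\delta}/(1-\delta)$. Set $j=i$ with probability $b/a_i$, and $j=0$ otherwise. The mean is correct, and monotonicity gives

$$\mathbb E\,J(a_j)\ge\frac{\ln(1/a_i)}{\ln(1/b)}J(b)\ge\Big(1-\delta+\frac{\ln(1-\delta)}{\ln2}\Big)J(b)\ge(1-3\delta)J(b).$$

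If $i=1$, then $\mathbb Ej\le1$. If $i\ge2$, then $b/a_i\le b^\delta$ and $(i-1)\delta\le\ln(1/b)$. Hence

$$\mathbb Ej\le1+\delta^{-1}b^\delta\ln(1/b)\le1+\frac1{e\delta^2}\le\delta^{-2}.\qquad∎$$

The monotonicity used here is closely related to the results of Majani and Rumsey [18] on binary-input channels; see also [19].

To handle $m\ge2$ letters, take distinct letters $u_1,\dots,u_m$ and independent bits $B_i\sim\mathrm{Bern}(b_i)$ for $i<m$. Send $u_i$, where $i$ is the first index with $B_i=1$, and send $u_m$ if there is none. Every distribution on at most $m$ letters arises in this way with all $b_i\le1/2$. To see this, list the letters by nondecreasing probability and let $b_i$ be the probability of $u_i$ conditioned on $\{u_i,\dots,u_m\}$.

Put $K'=K(m-1)$. Let $\mathcal L(m,\delta)$ be the list of all product inputs of this form in which every $b_{k,i}$ is a grid point $a_{j_{k,i}}$ and $\sum_{k,i}j_{k,i}\le2K'/\delta^2$. This list does not depend on $W$.

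*Proposition 1:* We have $|\mathcal L(m,\delta)|\le(7q/\delta^2)^{mK}$. For $\delta\le1/6$, every DMAC satisfies

$$(1-6\delta)\,\mathcal C_m\subseteq\mathcal C(\mathcal L(m,\delta))\subseteq\mathcal C_m.$$

*Proof:* There are at most $q^{mK}$ choices of letters. The number of choices of indices is

$$\binom{K'+2K'/\delta^2}{K'}\le\big(e(1+2/\delta^2)\big)^{K'}\le(7/\delta^2)^{K'}.$$

The second inclusion is immediate. For the first, fix $\theta$ and let $p$ attain $F^*=\max_{\mathcal F_m}F_\theta$. Represent $p$ by $K'$ bits as above. Regard the bits as users of a binary-input DMAC, with weight $\theta_k$ on each bit of user $k$. Order them so that the bits of each user are consecutive. By the chain rule, (1) has the same value for both channels, for every choice of the bit probabilities.

Round the bits independently using Lemma 5. By Lemma 1, the resulting random input $P\in\mathcal F_m$ satisfies $\mathbb EF_\theta(P)\ge(1-3\delta)F^*$. So the loss $F^*-F_\theta(P)$ is nonnegative and has mean at most $3\delta F^*$. By Markov's inequality applied to the sum of the indices, $P\in\mathcal L(m,\delta)$ with probability at least $1/2$. Some member of the list therefore has loss at most $6\delta F^*$. Now apply (2). ∎

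Algorithm 1 combines selection and rounding.

**Algorithm 1** Selection and rounding

1. Set $m=\min\{q,\lceil e^2q^\alpha\rceil\}$ and $1/\delta=\lceil7\max\{\ln q,\,1/(1-\alpha)\}\rceil$. Overshooting either ceiling by one is harmless.
2. For each $p\in\mathcal L(m,\delta)$ and $S\subseteq[K]$, compute a rational number $\tilde f_S(p)\in[(1-\delta)f_S(p),\,f_S(p)]$.
3. Inner bound: $\mathcal R^{\mathsf i}$ is the set of $R\ge0$ for which some probability vector $\lambda$ on $\mathcal L(m,\delta)$ satisfies $\sum_{k\in S}R_k\le\sum_p\lambda_p\tilde f_S(p)$ for all $S$.
4. Outer bound: $\alpha^{-1}\mathcal R^{\mathsf i}$.

## IV. Performance Analysis

### A. Accuracy and Running Time

*Theorem 2:* There is an absolute constant $c$ with the following property. Fix a rational $\alpha\in(0,1)$. For every DMAC with $q$-ary inputs and any number of users, Algorithm 1 runs in deterministic time

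$$O\big(L^{\,c\,q^\alpha\ln(2/(1-\alpha))}\big)$$

and returns a linear program describing a region $\mathcal R^{\mathsf i}$ with

$$\mathcal R^{\mathsf i}\subseteq\mathcal C\subseteq\alpha^{-1}\mathcal R^{\mathsf i}.$$

In particular, for fixed $q$, the capacity region has a polynomial-time approximation scheme.

*Proof:* The first inclusion is the capacity theorem with coded time sharing [20, Thm. 4.5]. By Proposition 1, $\mathcal R^{\mathsf i}\supseteq(1-7\delta)\mathcal C_m$. If $m=q$, the second inclusion follows from $1-7\delta\ge\alpha$. If $m<q$, Theorem 1 gives $\rho(m,q)\ge\alpha+1/\ln q$, and so

$$(1-7\delta)\rho(m,q)\ge\rho(m,q)-7\delta\ge\alpha.$$

Since $q^K\le L$, the list has at most $L^{m(1+\log_q(7/\delta^2))}$ members. Here $m=O(q^\alpha)$ and $\log_q(7/\delta^2)=O(\ln(2/(1-\alpha)))$. There are $2^K\le L$ sets $S$.

It remains to justify step 2. We have

$$f_S(p)=\sum_{x:\,p(x)>0}p(x)\sum_y\psi\big(W(y|x),P_{Y|X_{S^c}}(y|x_{S^c})\big),$$

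with $\psi(0,0)=0$. All the probabilities here are rational, with bit length polynomial in $L$ and $1/\delta$. Also $\psi(a,b)\ge(a-b)^2/2$ for $a,b\in[0,1]$. Thus $f_S(p)$ is either zero, which can be tested exactly, or at least $2^{-\mathrm{poly}(L,1/\delta)}$. Evaluating the logarithms to polynomially many bits gives the required relative accuracy. ∎

Weighted sum rates over $\mathcal R^{\mathsf i}$, and membership in it, can then be computed by linear programming.

### B. Lower Bounds

The exponential time hypothesis (ETH) implies that 3-SAT on $n$ variables cannot be decided in time $2^{o(n)}$. Its randomized version makes the same assertion for bounded-error algorithms. By the sparsification lemma, $n$ may also count the clauses [21].

The quantity $q^\alpha$ entered Theorem 2 as the number of letters needed to retain a fraction $\alpha$ of the rates. The next result shows that the same power of $q$ limits every algorithm.

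*Theorem 3:* Let $0\le\beta<\alpha<1$ and assume randomized ETH. No algorithm returns a number in $[\alpha C^{\rm sum},C^{\rm sum}]$ in time $L^{O(q^\beta)}$ for all $K$ and $q$, where the implied constant is independent of $K$ and $q$. This holds even for deterministic channels.

*Proof:* See Appendix C. ∎

In the hard instances, $q$ grows as a small power of $K$. Taking $\beta=0$ shows that, under the same hypothesis, no constant factor is achievable in polynomial time when both $K$ and $q$ are unrestricted.

The last result concerns the dependence on the accuracy.

*Theorem 4:* Assume ETH. There is a constant $c$ such that the sum capacity of binary-input DMACs, with an unrestricted number of users, cannot be approximated within a factor $1-L^{-c}$ in time $L^{o(\ln\ln L)}$. In particular, this problem has no fully polynomial-time approximation scheme.

*Proof:* See Appendix D. ∎

## V. Conclusions

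Replacing each input distribution by a random one with the same mean reduces the approximation of the DMAC capacity region to single-user inequalities. This gives the exact worst-case cost of selecting $m$ out of $q$ letters for $m\ge m_0$, and a polynomial-time approximation scheme for fixed alphabets and any number of users. Under randomized ETH, the power $\alpha$ in the running time $L^{O(q^\alpha)}$ is optimal.

The running time is measured against the full transition table, which is exponential in $K$, and we make no claim of practical speed. Two questions remain open. We have not computed $m_0$, and we do not know whether (8) holds for every $m\ge2$. We also do not know the best dependence of the exponent on the accuracy when $q$ is fixed.

## Appendix A: Proof of Lemma 3

First let $p$ be any distribution with full support, and let $Q=pV$. Taking expectations in (6) and using (5),

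$$\sum_jw_j\Big(s\sum_{i\ne j}d_i-e_j\Big)\ge0.$$

So some $j$ satisfies $e_j\le s\sum_{i\ne j}d_i$. Dividing by $1-p_j$, we find that $r=r^{(j)}$ satisfies

$$I(r,V)=\sum_ir_iD(V_i\|Q)-D(rV\|Q)\ge(1-s)\sum_ir_iD(V_i\|Q).\tag{9}$$

We now obtain a splitting by duality. Let $\Delta$ be the probability simplex and $\partial\Delta$ the set of distributions without full support. Let $\Phi(p)$ be the maximum of $\mathbb E\,I(P,V)$ over splittings of $p$ with values in $\partial\Delta$. The maximum exists because the convex hull of $\{(r,I(r,V)):r\in\partial\Delta\}$ is compact. The function $\Phi$ is concave on $\Delta$, and $\Phi(r)\ge I(r,V)$ on $\partial\Delta$.

Suppose that $\Phi(p^\circ)<(1-s)I(p^\circ,V)$. Then $p^\circ$ has full support, so there is a vector $b$ with $b\cdot r\ge\Phi(r)$ on $\Delta$ and equality at $p^\circ$. The function $(1-s)I(p,V)-b\cdot p$ has a positive maximum $v$ and is nonpositive on $\partial\Delta$. Any maximizer $p$ therefore has full support.

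At this maximizer, the Lagrange conditions say that $(1-s)D(V_i\|pV)-b_i$ does not depend on $i$. Averaging with respect to $p$ shows that its value is $v$. By (9), some $r\in\partial\Delta$ satisfies

$$I(r,V)\ge b\cdot r+v>\Phi(r),$$

a contradiction. □

## Appendix B: Proof of Lemma 4

### Part (a)

Let $s=1/(n\ln n-n+1)$, which lies in $(0,1)$ for $n\ge3$. Put

$$w_j=\frac{s\ell(p_j)}{1+s\ell(p_j)}.$$

Then $w_j=s(1-w_j)\ell(p_j)$, so (4) gives (6) term by term.

To bound the total mass, let $\Lambda(p)=(1-p)/\ln(1/p)=\int_0^1p^t\,dt$, which is concave. The function

$$\frac1{1+s\ell(p)}=\frac{\Lambda(p)}{s+(1-s)\Lambda(p)}$$

is an increasing concave function of $\Lambda(p)$, and hence is concave in $p$. Since $s\ell(1/n)=1/(n-1)$, Jensen's inequality gives

$$\sum_j(1-w_j)\le\frac n{1+s\ell(1/n)}=n-1.$$

Thus $\sum_jw_j\ge1$.

### Part (b)

Now $s\ln n=-\ln(1-1/n)$, so $s\sim1/(n\ln n)$. All asymptotic notation refers to $n\to\infty$ and is uniform in $p$, $\nu$, and the indices. Define

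$$z_j=np_j-1,\qquad\omega_j=\min\{z_j^2,1\},\qquad\bar\omega=\frac1n\sum_j\omega_j,$$

$$\kappa=s+\frac1{n-1}\sim\frac1n,\qquad\gamma=\frac{s-\kappa/n}{1-s}\sim s,\qquad\eta_j=\frac s8(\omega_j-\bar\omega),$$

and choose

$$w_j=\max\{0,\ 1/n-\gamma z_j+\eta_j\}.$$

Since $\sum_jz_j=\sum_j\eta_j=0$, we have $\sum_jw_j\ge1$. Call $j$ *active* if $w_j>0$. For large $n$:

- every $j$ satisfies $w_j\le1/n+2s$;
- every active $j$ satisfies $p_j\le2\ln n/n$ and $z_j^2\le4\omega_j\ln^2n$;
- every inactive $j$ satisfies $z_j>0$.

We must show that $G(\nu)=\sum_jg_j(\nu_j)\ge0$, where

$$g_j(x)=s(1-w_j)\psi(x,p_j)-w_j\psi(1-x,1-p_j).$$

*Step 1: point masses at active letters.* Let $\mathbf 1_i$ denote the point mass at $i$. Direct substitution gives

$$-G(\mathbf 1_i)=w_iA(p_i)+\sum_jw_jB(p_j)-s\ln(1/p_i),\tag{10}$$

where

$$A(p)=1-s+s\ln(1/p)+\ln(1-p),\qquad B(p)=-\ln(1-p)-(1-s)p.$$

Put $B_0=B(1/n)=s\ln n-(1-s)/n$. Then $0<B_0=O(n^{-2})$ and $B'(1/n)=\kappa$. For active $j$, Taylor's theorem gives $B(p_j)\le B_0+\kappa z_j/n+z_j^2/n^2$. Multiplying by $w_j$ yields

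$$w_jB(p_j)\le\frac{B_0}n+\Big(\frac\kappa{n^2}-\gamma B_0\Big)z_j+O\Big(\frac{\ln^2n}{n^3}\Big)(\omega_j+\bar\omega).$$

The coefficient of $z_j$ is $(1+o(1))n^{-3}>0$. The same bound therefore holds for inactive $j$, for which the left side is zero. Summing over $j$,

$$\sum_jw_jB(p_j)\le B_0+o(s)\,\bar\omega.\tag{11}$$

Fix an active $i$, and omit its subscript from $w,z,\omega,\eta$. Since $1-p_i=(1-1/n)(1-z/(n-1))$,

$$A(p_i)\le1-s-s\ln(1+z)-\frac z{n-1}.$$

We also use the elementary inequality $\ln(1+z)\le z-\omega/4$, valid for $z>-1$. Inserting these bounds and (11) into (10),

$$\begin{aligned}-G(\mathbf 1_i)&\le w\Big(1-s-\frac z{n-1}\Big)+s(1-w)\ln(1+z)-\frac{1-s}n+o(s)\bar\omega\\&\le w(1-s-\kappa z)+sz-\frac s4(1-w)\omega-\frac{1-s}n+o(s)\bar\omega.\end{aligned}$$

Substitute $w=1/n-\gamma z+\eta$ in the first term. The constant terms cancel, and the terms linear in $z$ cancel by the choice of $\gamma$. What remains is

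$$\gamma\kappa z^2+\eta(1-s-\kappa z)-\frac s4(1-w)\omega+o(s)\bar\omega.$$

Here $\gamma\kappa z^2=o(s)\omega$, $1-s-\kappa z=1+o(1)$, and $w=o(1)$. The expression is thus at most $-(s/8-o(s))(\omega+\bar\omega)\le0$. Hence $G(\mathbf 1_i)\ge0$.

*Step 2: reduction to one large coordinate.* For inactive $j$, we have $g_j\ge0$ everywhere. For active $j$,

$$\psi(3/4,p_j)\ge(3/4-o(1))\ln n,\qquad\psi(1/4,1-p_j)=\frac34-\frac{\ln4}4+o(1).$$

It follows that $n\,g_j(3/4)\ge(\ln4)/4-o(1)>0$. By Lemma 2, $g_j\ge0$ on $[0,3/4]$.

Thus $G(\nu)\ge0$ unless some active $i$ has $\nu_i=1-t$ with $t<1/4$ and $g_i(1-t)<0$. In that case, Lemma 2 forces $g_i(1)<0$, that is,

$$w_i>s(1-w_i)\ell(p_i)\ge s(1-w_i)\big(\ln(1/p_i)-1\big).$$

Consequently,

$$w_i\ge\frac{1-o(1)}n,\qquad s(1-w_i)\ln(1/p_i)\le w_i+s.\tag{12}$$

*Step 3: comparison with the point mass.* By Step 1, we may assume $t>0$. We have

$$\psi(1,p_i)-\psi(1-t,p_i)\le t\ln\frac1{p_i},\qquad\psi(0,1-p_i)-\psi(t,1-p_i)=t\ln\frac{1-p_i}t+t.$$

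Together with (12), these give

$$g_i(1-t)-g_i(1)\ge w_it\ln\frac{1-p_i}t-st.\tag{13}$$

For $j\ne i$ and $0\le x\le1/4$, the derivative of $\psi(1-x,1-p_j)$ in $x$ is at most $-\ln(1-x)\le2x$. Therefore

$$g_j(\nu_j)-g_j(0)\ge s(1-w_j)\Big(\nu_j\ln\frac{\nu_j}{p_j}-\nu_j\Big)-w_j\nu_j^2.$$

Let $T=\sum_{j\ne i}(1-w_j)\nu_j\le t$. By the log-sum inequality, the first terms on the right sum to at least $s(T\ln T-T)\ge s(t\ln t-t)$. The subtracted terms sum to at most $(1/n+2s)t^2$. Adding (13),

$$\begin{aligned}\frac{G(\nu)-G(\mathbf 1_i)}t&\ge w_i\ln\frac{1-p_i}t-s\ln\frac1t-2s-\Big(\frac1n+2s\Big)t\\&\ge\frac{(1-o(1))\ln(1/t)-t-o(1)}n.\end{aligned}$$

This is positive because $t<1/4$. Hence $G(\nu)\ge G(\mathbf 1_i)\ge0$. □

## Appendix C: Proof of Theorem 3

We use the following consequence of the probabilistically checkable proofs of Moshkovitz and Raz [22] and Samorodnitsky and Trevisan [23]; see also [24, Thm. 4.2]. It expresses that proofs of almost linear length can have arbitrarily small amortized free-bit complexity.

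*Fact 1:* For every $\eta>0$, there are integers $w\ge1$ and $a\ge2$, and a number $\sigma\in(0,1)$ with $a\le\sigma^{-\eta}$, for which the following holds. A 3-CNF formula of size $n$ can be mapped in polynomial time to a list of tests on $N=n^{1+o(1)}$ Boolean variables. Each test reads at most $w$ variables and accepts at most $a$ assignments to them. If the formula is satisfiable, some assignment passes at least half of the tests. Otherwise, every assignment passes at most a fraction $\sigma$ of them.

The reduction uses the conflict graph of [25] with randomly sampled products of tests, as in the lower bound for independent sets in [24]. Channels that reveal their inputs only when a predicate holds appear in [10], [12]. Here the graph is distributed among many users, and we must bound the output entropy under every product input.

*Parameters.* Choose $\gamma\in(\beta,\alpha)$, and then $\eta\in(0,1)$ such that

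$$\beta(1+\eta)<\gamma,\qquad\gamma+\eta<\alpha(1-\eta).\tag{14}$$

Apply Fact 1. Put $M=\lceil N^{1/100}\rceil$ and $K=\lceil N/M^\gamma\rceil$. Let $t$ be the least integer with $\sigma^t\le M^{\gamma-1}$, and put $q=Ma^t+1$. For large $n$,

$$2^t\le a^t=O(M^\eta),\qquad q=O(M^{1+\eta}),\qquad M^{98}\le K\le M^{100}.$$

*The channel.* Each user receives $M$ *questions*. A question is a $t$-tuple of tests, and all tests are drawn uniformly and independently.

A *letter* of a user consists of one of its questions and an assignment, to the variables read by that question, which passes all $t$ tests. There are at most $a^t$ letters per question. Each user also has an empty letter, which assigns nothing. Two letters *conflict* if they give different values to some variable.

The output is the tuple of transmitted letters if no two of them conflict, and an erasure $\perp$ otherwise. Pad each alphabet to size $q$ with copies of the empty letter that are indistinguishable at the output. These copies do not affect capacity, and we ignore them. The channel is deterministic, so $C^{\rm sum}$ is the maximum of $H(Y)$ over product inputs.

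*Satisfiable formulas.* Fix an assignment that passes at least half of the tests. It passes each question with probability at least $2^{-t}$. By a Chernoff bound and a union bound, with probability $1-o(1)$ it passes at least $M2^{-t-1}$ questions of every user. The corresponding letters never conflict. Uniform inputs on them give

$$C^{\rm sum}\ge(1-\eta-o(1))K\ln M.\tag{15}$$

*Unsatisfiable formulas.* Call a variable *frequent* if more than a fraction $K^{-1/2}$ of the tests read it. There are at most $w\sqrt K$ frequent variables. Call a user *irregular* if two of its questions read a common variable that is not frequent. With probability $1-o(1)$, both of the following hold.

1. No assignment passes more than $6KM^\gamma$ of the $KM$ questions. Indeed, for a fixed assignment, the number passed is binomial with mean at most $KM^\gamma$. It exceeds $6KM^\gamma$ with probability at most $2^{-6KM^\gamma}\le2^{-6N}$, and there are $2^N$ assignments.
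2. At most $K^{3/4}$ users are irregular. Indeed, each user is irregular with probability at most $M^2t^2wK^{-1/2}$, and Markov's inequality applies.

Assume both properties and fix any product input. If $\Pr[Y\ne\perp]\le1/q$, then $H(Y)\le\ln2+(K\ln q)/q=o(K\ln M)$. So suppose that $\Pr[Y\ne\perp]>1/q$.

Call a letter *heavy* if its user sends it with probability at least $q^{-2}$. Join two users if they have conflicting heavy letters, and take a maximal matching in this graph, of size $\mu$. The matched pairs produce conflicts independently, each with probability at least $q^{-4}$. Thus $1/q<\exp(-\mu q^{-4})$, and $\mu\le q^4\ln q=o(K)$.

Let $U$ be the set of unmatched users. Heavy letters of distinct users in $U$ do not conflict. Say that a user *touches* a variable if one of its heavy letters assigns that variable. Form $U'$ by removing from $U$ the irregular users, and also every user that is the only member of $U$ to touch some frequent variable. At most $2\mu+K^{3/4}+w\sqrt K=o(K)$ users lie outside $U'$.

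For each user in $U'$, and each of its questions that has a heavy letter, select one such letter. We claim that no two selected letters conflict. This is clear for different users. Two selected letters of the same user can share only frequent variables. Each such variable is also assigned by a heavy letter of another user in $U$, and both selected letters agree with that letter. This proves the claim.

The selected letters therefore extend to one assignment that passes all their questions. Let $h_k$ be the number of heavy letters of user $k$. By property 1,

$$\sum_{k\in U'}h_k\le6KM^\gamma a^t+K.$$

The other letters of a user have total probability at most $1/q$, so $H(X_k)\le\ln(h_k+1)+1$. By Jensen's inequality,

$$\begin{aligned}H(Y)\le\sum_kH(X_k)&\le K\ln(2+6M^\gamma a^t)+K+o(K)\ln q\\&\le(\gamma+\eta+o(1))K\ln M.\end{aligned}\tag{16}$$

*Conclusion.* By (14)–(16), an approximation within the factor $\alpha$ decides satisfiability with probability $1-o(1)$. The table has length $L=q^{O(K)}$ and can be built in time $q^{O(K)}\mathrm{poly}(n)$. An algorithm as in the theorem would therefore decide 3-SAT in time

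$$\exp\big(O(Kq^\beta\ln q)\big)=\exp\big(O(NM^{\beta(1+\eta)-\gamma}\ln M)\big)\le\exp(n^{1-c})$$

for some $c>0$ and all large $n$. This contradicts randomized ETH. □

## Appendix D: Proof of Theorem 4

We use the following result of Lokshtanov, Marx, and Saurabh [26].

*Fact 2:* Under ETH, the following problem cannot be solved in time $2^{o(k\ln k)}$. Given a graph on $[k]\times[k]$, decide whether there is a permutation $\tau$ such that the vertices $(i,\tau(i))$ form a clique.

*A multilinear system.* Put $c_j=j/k$. For $u,v\in[0,1]^k$, let $\phi_1,\dots,\phi_M$, with $M=O(k^4)$, be the following polynomials:

1. $\prod_i(u_i-c_j)$, for each $j$;
2. $u_i-v_i$, for each $i$;
3. $\prod_{l\ne i}(u_l-c_j)\prod_{l\ne i'}(v_l-c_{j'})$, for each nonadjacent pair $(i,j),(i',j')$ with $i\ne i'$.

They are multilinear. On the cube, they and their partial derivatives have absolute value at most one. If $\tau$ gives a clique, they all vanish at $u_i=v_i=c_{\tau(i)}$.

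Suppose that there is no such permutation. Put

$$\mu=(2e)^{-k},\qquad\zeta=\frac{\mu^2}{6k},\qquad\xi=\frac{\zeta\,2^{-k}\mu^2}{2k}=2^{-O(k)}.$$

We claim that $\max_l|\phi_l(u,v)|>\xi$ throughout the cube. Note first that

$$\prod_{l\ne j}|c_l-c_j|=\frac{(j-1)!\,(k-j)!}{k^{k-1}}\ge\mu.\tag{17}$$

Assume that all $|\phi_l(u,v)|\le\xi$. Let $\Pi(z)=\prod_i(z-u_i)$ and $\Pi_0(z)=\prod_j(z-c_j)$. Their difference has degree less than $k$ and absolute value at most $\xi$ at each $c_j$. By Lagrange interpolation and (17), $|\Pi-\Pi_0|\le k\xi/\mu$ on $[0,1+1/k]$.

The two values $\Pi_0(c_j\pm\zeta)$ have opposite signs and absolute value at least $\zeta2^{-k}\mu>k\xi/\mu$. Hence $\Pi$ has a root in each of the $k$ disjoint intervals $(c_j-\zeta,c_j+\zeta)$. So some permutation $\tau$ satisfies $|u_i-c_{\tau(i)}|\le\zeta$ and $|v_i-c_{\tau(i)}|\le2\zeta$ for all $i$.

This permutation does not give a clique. By (17), some polynomial of the third kind has absolute value at least $\mu^2$ at the point $u_i=v_i=c_{\tau(i)}$. Its absolute value at $(u,v)$ is then at least $\mu^2-3k\zeta=\mu^2/2>\xi$. This contradiction proves the claim.

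*The channel.* There are $2k+1$ binary users, with inputs $x\in\{0,1\}^{2k}$ and $b\in\{0,1\}$. Let $h$ be the binary entropy function, and put

$$\bar h(u,v)=\frac1M\sum_lh\Big(\frac{1+\phi_l(u,v)}2\Big),\qquad\xi'=\frac{\xi^2}{8M}.$$

For each $x$, find by bisection a rational $\epsilon(x)\in[0,1/2]$ with $O(k)$ bits such that

$$|h(\epsilon(x))+\bar h(x)-\ln2|\le\xi'.$$

With probability $1/2$, the channel outputs $(l,Z)$, where $l$ is uniform on $[M]$ and $Z\sim\mathrm{Bern}((1+\phi_l(x))/2)$. Otherwise it outputs $(0,b\oplus Z')$, where $Z'\sim\mathrm{Bern}(\epsilon(x))$. The second branch makes the conditional output entropy almost independent of the input.

Let $(u,v)$ be the vector of means of the first $2k$ inputs, and let $B$ be the last input. Multilinearity gives $\mathbb E\phi_l(X)=\phi_l(u,v)$. Up to an error of at most $\xi'/2$, the mutual information is therefore

$$\tfrac12\big[\bar h(u,v)+H(B\oplus Z')-\ln2\big].$$

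A uniform $B$ makes $H(B\oplus Z')=\ln2$, so $|C^{\rm sum}-\frac12\max\bar h|\le\xi'/2$.

If a permutation clique exists, then $C^{\rm sum}\ge\frac12\ln2-\xi'/2$. Otherwise, the claim and the inequality $h((1+\phi)/2)\le\ln2-\phi^2/2$ give $C^{\rm sum}\le\frac12\ln2-3\xi'/2$.

The gap is $2^{-O(k)}$, while the table has length $L=2^{\Theta(k)}$ and can be built in time $2^{O(k)}$. For a large enough constant $c$, an approximation within the factor $1-L^{-c}$ separates the two cases. A running time $L^{o(\ln\ln L)}=2^{o(k\ln k)}$ would contradict Fact 2. □

## References

[1] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, pp. 14–20, 1972.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, pp. 460–473, 1972.

[3] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Inf. Theory*, 1971.

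[4] H. Liao, "Multiple access channels," Ph.D. dissertation, University of Hawaii, 1972.

[5] Y. Watanabe, "The total capacity of two-user multiple-access channel with binary output," *IEEE Trans. Inf. Theory*, vol. 42, pp. 1453–1465, 1996.

[6] Y. Watanabe and K. Kamoi, "The total capacity of multiple-access channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2002, p. 308.

[7] M. Rezaeian and A. Grant, "Computation of total capacity for discrete memoryless multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2779–2784, 2004.

[8] J. Bühler and G. Wunder, "A note on capacity computation for the discrete multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, pp. 1906–1910, 2011.

[9] E. Calvo, D. P. Palomar, J. R. Fonollosa, and J. Vidal, "On the computation of the capacity region of the discrete MAC," *IEEE Trans. Commun.*, vol. 58, pp. 3512–3525, 2010.

[10] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020, arXiv:1909.02479.

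[11] A. Seshadri, F. Leditzky, V. Siddhu, and G. Smith, "On the separation of correlation-assisted sum capacities of multiple access channels," *IEEE Trans. Inf. Theory*, vol. 69, 2023, arXiv:2205.13538.

[12] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.

[13] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," arXiv:2109.06009, 2021.

[14] Y. Gu and Y. Polyanskiy, "Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems," *Commun. Math. Phys.*, vol. 404, 2023.

[15] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger, "Capacity-maximizing input symbol selection for discrete memoryless channels," arXiv:2407.01263, 2024.

[16] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels—Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2796–2815, 1998.

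[17] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[18] E. E. Majani and H. Rumsey, "Two results on binary-input discrete memoryless channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 1991.

[19] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, vol. 50, pp. 1356–1362, 2004.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, pp. 512–530, 2001.

[22] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, vol. 57, no. 5, 2010.

[23] A. Samorodnitsky and L. Trevisan, "A PCP characterization of NP with optimal amortized query complexity," in *Proc. ACM STOC*, 2000, pp. 191–199.

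[24] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses," in *Proc. IEEE FOCS*, 2013; full version, arXiv:1308.2617.

[25] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, pp. 268–292, 1996.

[26] D. Lokshtanov, D. Marx, and S. Saurabh, "Slightly superexponential parameterized problems," *SIAM J. Comput.*, vol. 47, pp. 675–702, 2018.
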